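# The Holistic Pursuit Guarantee: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aberdam, Sulam and Elad proposed the Holistic Pursuit for multi-layer sparse coding, and gave a condition under which it finds the intermediate supports and estimates the deepest representation accurately. Their analysis combines an external theorem on the constrained Lasso with a coherence-based study of the greedy step. We show that neither is needed. Their condition, read at the iteration where a layer receives its last zero, says that the non-zeros of that layer are at least twice the ordinary Lasso error bound. The guarantee then follows from one Gaussian union bound, one optimality inequality and the triangle inequality. The proof is self-contained, and it raises the success probability from $(1-2/m)^{\ell}$ to $1-1/m$, where $m$ is the number of atoms and $\ell$ the number of iterations.

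## 1. Introduction

A sparse model describes a signal as a combination of a few atoms from a dictionary. In the multi-layer version, the coefficient vector is itself a sparse combination of atoms from a second dictionary, and so on. This model was introduced in [7] to study convolutional networks. Its first pursuit algorithms either proceed layer by layer [7] or go directly to the deepest layer [11].

Aberdam, Sulam and Elad [1] observed that every zero in an intermediate layer is a linear constraint on the deepest representation. Their Holistic Pursuit finds these zeros one at a time, solving a constrained Lasso after each one. Its recovery guarantee [1, Theorem 7.3] is the subject of this paper. The subsequent work [10] turns to a convex relaxation, and we know of no later proof of the guarantee.

The argument in [1] has three parts. An error bound that depends on the number of constraints is imported from James, Paulson and Rusmevichientong [3]. The greedy step is then analyzed through the coherence of the rows and a worst-case error direction, building on [8]. Finally, the success probabilities of the iterations are multiplied. This last step needs justification, since all iterations share the same noise, and that noise also selects the constraints.

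Our proof rests on a simplification of the hypothesis. The number $j$ of constraints enters it only through $\max\{s-j,j\}$, where $s$ is the deepest sparsity, and this is always at least $s/2$. The coherence drops out of it when a layer has one zero left to find, and every layer with zeros reaches that state. It therefore suffices to prove the ordinary Lasso bound, which holds for all correct constraints on a single event.

The remaining tools are standard. The Lasso estimate is the argument of [2, 6], in the first-order form that Koltchinskii, Lounici and Tsybakov [4] used over convex sets and subspaces. Reading a support off an accurate estimate is the usual thresholding argument [5, 8]. Our contribution is the reduction that makes these tools sufficient.

Section 2 fixes the model and the assumptions, Section 3 presents the algorithm and the guarantee, and Section 4 concludes. The complete proof is Appendix A. Appendices B–D contain side remarks on which it does not depend.

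### 1.1. Notations

For an index set $S$, we write $\mathbf h^S$ for the restriction of a vector to $S$, and $\mathbf D^S$ for the corresponding columns of a matrix. The complement of $S$ is $S^c$. Logarithms are natural.

## 2. The Multi-Layer Sparse Coding Model

### 2.1. Model Definitions

Consider a non-zero signal $\mathbf x=\mathbf D_1\boldsymbol\gamma_1\in\mathbb R^n$, where $\boldsymbol\gamma_{i-1}=\mathbf D_i\boldsymbol\gamma_i$ for $2\le i\le k$. Put

$$
\boldsymbol\gamma=\boldsymbol\gamma_k\in\mathbb R^m,\qquad \mathbf D=\mathbf D_1\cdots\mathbf D_k,\qquad \boldsymbol\Omega_i=\mathbf D_{i+1}\cdots\mathbf D_k\quad(i<k),
$$

so that $\mathbf x=\mathbf D\boldsymbol\gamma$ and $\boldsymbol\gamma_i=\boldsymbol\Omega_i\boldsymbol\gamma$. We take $m\ge2$. Let $S$ be the support of $\boldsymbol\gamma$, and let $s=|S|$.

For $i<k$, let $\Lambda_i$ be the support of $\boldsymbol\gamma_i$, and let $\gamma_i^{\min}$ be its smallest non-zero magnitude. The *co-support* $\Lambda_i^c$ has $\ell_i$ elements, and $\ell=\sum_{i<k}\ell_i\ge1$.

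We observe $\mathbf y=\mathbf x+\mathbf e$, with $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ and $\sigma>0$. The Lasso objective, with the penalty prescribed in [1], is

$$
F(\mathbf v)=\frac w2\|\mathbf y-\mathbf D\mathbf v\|_2^2+\eta\|\mathbf v\|_1,\qquad \eta=(4\sqrt2-2)\tau,\qquad \tau=\sigma\sqrt{\frac{\log m}{n}} .
$$

The weight $w>0$ covers two conventions at once. The objective printed in [1] has $w=1$, while $w=1/n$ is customary for a penalty of this size.

### 2.2. Assumptions

- **(A1)** Every column $\mathbf d_p$ of $\mathbf D$ satisfies $w\|\mathbf d_p\|_2\le1/\sqrt n$. For $w=1/n$, this reads $\|\mathbf d_p\|_2\le\sqrt n$.
- **(A2)** There is $\kappa>0$ such that $w\|\mathbf D\mathbf h\|_2^2\ge\kappa\|\mathbf h\|_2^2$ whenever $\|\mathbf h^{S^c}\|_1\le(2+\sqrt2)\|\mathbf h^S\|_1$.
- **(A3)** The rows of each $\boldsymbol\Omega_i$ have norm at most one.

Assumption (A3) is the row normalization used in [1, Appendix C]. Assumptions (A1) and (A2) are the standard column normalization and restricted strong convexity conditions [2, 6], and $\kappa$ plays the role of $\kappa_L$ in [1]. Assumption (A2) involves no constraint because the first iteration of the pursuit has none. Its common variant with $w/2$ in place of $w$ implies it.

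The paper [1] does not list its Lasso assumptions. It refers for them to the manuscript [3], which we were unable to consult. Thus (A1) and (A2) are our explicit reading of that reference, and they lead to exactly the constants quoted in [1]. Appendix B covers two other natural readings: the narrower cone with constant $3$, and a constant $\kappa$ that changes with the constraints.

## 3. The Holistic Pursuit

### 3.1. The Holistic Pursuit Algorithm

Let $\mu_i$ be the largest absolute inner product between two different rows of $\boldsymbol\Omega_i$. A layer with $q\ge1$ zeros still to be found receives the score

$$
\theta_i(q)=\frac{\gamma_i^{\min}}{1+c_i(q)},\qquad c_i(q)=\frac{1+\mu_i(q-1)}{\sqrt q}.
$$

The algorithm of [1] maintains sets $\hat\Lambda_i^c$, initially empty, together with

$$
q_i=\ell_i-|\hat\Lambda_i^c|,\qquad V=\{\mathbf v:(\boldsymbol\Omega_i\mathbf v)_p=0\ \text{ for all } i<k,\ p\in\hat\Lambda_i^c\}.
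$$

> **Algorithm (Holistic Pursuit).** For $j=1,\dots,\ell$:
>
> 1. Let $\hat{\boldsymbol\gamma}$ be any minimizer of $F$ over $V$.
> 2. Among the layers with $q_i\ge1$, select a layer $g$ that maximizes $\theta_i(q_i)$, with a fixed rule for ties.
> 3. Add to $\hat\Lambda_g^c$ an index $p\notin\hat\Lambda_g^c$ that minimizes $|(\boldsymbol\Omega_g\hat{\boldsymbol\gamma})_p|$, and update $q_g$ and $V$.
>
> Return a minimizer $\hat{\boldsymbol\gamma}_k$ of $F$ over the final $V$, and $\hat{\boldsymbol\gamma}_i=\boldsymbol\Omega_i\hat{\boldsymbol\gamma}_k$ for $i<k$.

The hypothesis of [1, Theorem 7.3] is that, at every iteration $j$,

$$
\frac{8\tau}{\kappa}\sqrt{\max\{s-j,\,j\}}\ \le\ \max_{i:\,q_i\ge1}\theta_i(q_i). \tag{H}
$$

This condition is deterministic, because the order in which layers are selected does not depend on $\mathbf y$.

### 3.2. Theoretical Analysis

The whole analysis uses one error radius,

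$$
B=\frac{8\tau}{\kappa}\sqrt{\frac s2}=\frac{4\sqrt2\,\tau\sqrt s}{\kappa}.
$$

The first lemma says that correct constraints keep the estimate within this radius. It holds for all subspaces simultaneously, so they may depend on the noise.

**Lemma 3.1.** *Assume* (A1) *and* (A2). *There is an event $\mathcal E$ of probability at least $1-1/m$ on which, for every subspace $V$ containing $\boldsymbol\gamma$, every minimizer $\hat{\boldsymbol\gamma}$ of $F$ over $V$ satisfies $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_2<B$.*

The second lemma extracts all that we need from the hypothesis.

**Lemma 3.2.** *If* (H) *holds, then $\gamma_i^{\min}\ge2B$ for every layer with $\ell_i\ge1$.*

An error smaller than $B$ cannot confuse a zero with an entry of size at least $2B$. This gives the guarantee.

**Theorem 3.3.** *Assume* (A1)–(A3) *and* (H). *With probability at least $1-1/m$, which exceeds $(1-2/m)^\ell$, the Holistic Pursuit ends with $\hat\Lambda_i^c=\Lambda_i^c$ for all $i<k$, and*

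$$
\|\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma_k\|_2^2\ <\ \frac s2\cdot\frac{64\sigma^2\log m}{\kappa^2n}\ \le\ \max\{s-\ell,\,\ell\}\,\frac{64\sigma^2\log m}{\kappa^2n}.
$$

*On the same event, $\hat{\boldsymbol\gamma}_i$ has support exactly $\Lambda_i$ for every $i<k$ with $\ell_i\ge1$.*

The three statements are proved in Appendix A.

The wording in [1] speaks of the supports of all representations. The argument there concerns the intermediate layers, and the claim must be read in that way. Indeed, (H) places no lower bound on the individual non-zeros of $\boldsymbol\gamma_k$, and Appendix C shows that the deepest support can be missed.

The proof also shows that, under (H), the first, unconstrained Lasso already reveals every co-support: it consists of the $\ell_i$ entries of $\boldsymbol\Omega_i\hat{\boldsymbol\gamma}$ that are smallest in magnitude. Two Lasso problems therefore achieve the guarantee stated for $\ell+1$ of them.

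## 4. Conclusions

The guarantee for the Holistic Pursuit follows from the ordinary Lasso bound and a gap between zeros and non-zeros that is implicit in its hypothesis. Since the unconstrained Lasso meets the same error bound, the theorem does not account for the gains observed numerically in [1]. Explaining those gains calls for a finer analysis of the constrained estimator.

## Appendix A. Holistic Pursuit Algorithm Analysis

**Proof of Lemma 3.1.** Put $\mathbf z=w\mathbf D^T\mathbf e$ and $\mathcal E=\{\|\mathbf z\|_\infty<2\tau\}$. By (A1), each $z_p$ is a centered Gaussian of variance at most $\sigma^2/n$. The standard tail bound $\mathbb P(|\mathcal N(0,1)|\ge t)<e^{-t^2/2}$, valid for $t>0$, gives $\mathbb P(\mathcal E^c)<m\cdot m^{-2}=1/m$.

Work on $\mathcal E$, and let $\mathbf h=\hat{\boldsymbol\gamma}-\boldsymbol\gamma$, which we may assume is non-zero. For $0<t<1$, the point $\hat{\boldsymbol\gamma}-t\mathbf h$ lies in $V$. By minimality and the convexity of the $\ell_1$ norm,

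$$
0\le\frac{F(\hat{\boldsymbol\gamma}-t\mathbf h)-F(\hat{\boldsymbol\gamma})}{t}\le\langle\mathbf z,\mathbf h\rangle-\Big(1-\frac t2\Big)w\|\mathbf D\mathbf h\|_2^2+\eta\big(\|\boldsymbol\gamma\|_1-\|\hat{\boldsymbol\gamma}\|_1\big).
$$

Let $t\to0$. Since $\boldsymbol\gamma$ vanishes outside $S$, we obtain

$$
w\|\mathbf D\mathbf h\|_2^2\le\langle\mathbf z,\mathbf h\rangle+\eta\big(\|\mathbf h^S\|_1-\|\mathbf h^{S^c}\|_1\big). \tag{A.1}
$$

Substituting $\langle\mathbf z,\mathbf h\rangle<2\tau\|\mathbf h\|_1$ and the value of $\eta$ gives

$$
0\le w\|\mathbf D\mathbf h\|_2^2<4\sqrt2\,\tau\Big(\|\mathbf h^S\|_1-\frac{\|\mathbf h^{S^c}\|_1}{2+\sqrt2}\Big).
$$

Hence (A2) applies to $\mathbf h$, and

$$
\kappa\|\mathbf h\|_2^2<4\sqrt2\,\tau\|\mathbf h^S\|_1\le4\sqrt2\,\tau\sqrt s\,\|\mathbf h\|_2 .
$$

That is, $\|\mathbf h\|_2<B$. ∎

**Proof of Lemma 3.2.** Since $\max\{s-j,j\}\ge s/2$, the left side of (H) is always at least $B$. The $\ell$ iterations lower each $q_i$ from $\ell_i$ to $0$ in unit steps. So a layer with $\ell_i\ge1$ is at some point selected while $q_i=1$. The selected layer attains the maximum in (H), and therefore $B\le\theta_i(1)=\gamma_i^{\min}/2$. ∎

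**Proof of Theorem 3.3.** Work on $\mathcal E$. Suppose that $\hat\Lambda_i^c\subseteq\Lambda_i^c$ for all $i$, as is true initially. Then $\boldsymbol\gamma\in V$, so $\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_2<B$ by Lemma 3.1. By (A3), each entry of $\boldsymbol\Omega_i\hat{\boldsymbol\gamma}$ differs from the corresponding entry of $\boldsymbol\gamma_i$ by less than $B$. For every layer with $\ell_i\ge1$, Lemma 3.2 then gives

$$
|(\boldsymbol\Omega_i\hat{\boldsymbol\gamma})_p|<B<|(\boldsymbol\Omega_i\hat{\boldsymbol\gamma})_{p'}|\qquad\text{for all } p\in\Lambda_i^c,\ p'\in\Lambda_i. \tag{A.2}
$$

The selected layer $g$ still has an unfound zero, so the index added in step 3 belongs to $\Lambda_g^c$. The inclusions thus persist. After $\ell$ iterations $|\hat\Lambda_i^c|=\ell_i$, so they are equalities.

The final $V$ also contains $\boldsymbol\gamma$. Hence $\|\hat{\boldsymbol\gamma}_k-\boldsymbol\gamma\|_2^2<B^2$, which is the stated bound. If $\ell_i\ge1$, then $\hat{\boldsymbol\gamma}_i$ vanishes on $\Lambda_i^c$ by the constraints, and it vanishes nowhere else by (A.2). ∎

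## Appendix B. Other Readings of the Assumptions

We treat two variants of (A2) separately.

### B.1. The Cone with Constant 3

*If* (A2) *is assumed only for $\|\mathbf h^{S^c}\|_1\le3\|\mathbf h^S\|_1$, then the conclusions of Theorem 3.3 hold with probability exceeding $1-2/m\ge(1-2/m)^\ell$.*

**Proof.** Only Lemma 3.1 is affected, and only for errors with $\|\mathbf h^{S^c}\|_1>3\|\mathbf h^S\|_1$. We handle these by Maurey's sampling argument [9].

Let $\mathbf A=w\sqrt n\,\mathbf D$, whose columns $\mathbf a_p$ have norm at most one. Let $\boldsymbol\xi=\mathbf e/\sqrt n$, so that $\mathbf z=\mathbf A^T\boldsymbol\xi$. Up to sign, there are at most $m^2$ non-zero vectors $\mathbf v=\mathbf a_p\pm\mathbf a_{p'}$. With probability at least $1-m^2\cdot m^{-3}$, all of them satisfy $|\langle\boldsymbol\xi,\mathbf v\rangle|\le\sqrt6\,\tau\|\mathbf v\|_2$. Intersect $\mathcal E$ with this event.

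Write $N=\|\mathbf h\|_1$ and $X=\|\mathbf A\mathbf h\|_2^2$. With the noise fixed, draw independent vectors $\mathbf u,\mathbf u'$, each equal to $\operatorname{sign}(h_p)\mathbf a_p$ with probability $|h_p|/N$. Their mean is $\mathbf A\mathbf h/N$, so

$$
\langle\mathbf z,\mathbf h\rangle=\frac N2\,\mathbb E\langle\boldsymbol\xi,\mathbf u+\mathbf u'\rangle\le\frac N2\sqrt6\,\tau\sqrt{2+\frac{2X}{N^2}}\le\sqrt3\,\tau\Big(N+\frac X{2N}\Big).
$$

Testing (A2) on a coordinate vector in $S$ gives $\kappa\le1/(wn)$, and hence $\kappa X\le w\|\mathbf D\mathbf h\|_2^2$. Outside the cone, $\|\mathbf h^S\|_1-\|\mathbf h^{S^c}\|_1<-N/2$. Thus (A.1) yields

$$
\kappa X+\frac\eta2N<\sqrt3\,\tau N+\frac{\sqrt3\,\tau X}{2N}.
$$

Since $\eta/2>\sqrt3\,\tau$, this forces $X>0$ and $\|\mathbf h\|_2\le N<\sqrt3\,\tau/(2\kappa)<B$. ∎

### B.2. A Constant That Changes with the Constraints

Let $V_j$ be the subspace used at iteration $j$, and let $V_{\ell+1}$ be the final one.

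*Suppose that, whenever the constraints defining $V_j$ are correct,* (A2) *holds for $\mathbf h\in V_j$ with a constant $\kappa_j$. Suppose also that* (H) *holds with $\kappa_j$ in place of $\kappa$. Then, on $\mathcal E$, all intermediate co-supports are recovered, and the error bound holds with $\kappa_{\ell+1}$.*

**Proof.** Suppose that the indices chosen before iteration $j$ are correct, and put $q=q_g$. The error $\mathbf h$ lies in $V_j$, so the proof of Lemma 3.1 and (H) give $\|\mathbf h\|_2<\theta_g(q)$.

Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_q$ be the unfound co-support rows of $\boldsymbol\Omega_g$, with signs chosen so that $\langle\boldsymbol\omega_t,\mathbf h\rangle\ge0$. Their sum has squared norm at most $q+\mu_gq(q-1)$. Bounding the minimum by the average,

$$
\min_t\langle\boldsymbol\omega_t,\mathbf h\rangle\le\sqrt{\frac{1+\mu_g(q-1)}q}\,\|\mathbf h\|_2\le c_g(q)\|\mathbf h\|_2<\gamma_g^{\min}-\|\mathbf h\|_2 .
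$$

The left side is the magnitude of $\boldsymbol\Omega_g\hat{\boldsymbol\gamma}$ at an unfound zero. The right side is a lower bound for its magnitudes on $\Lambda_g$. So the next index is correct as well. The proof of Lemma 3.1, applied on $V_{\ell+1}$, gives the error bound. ∎

## Appendix C. The Deepest Layer

Take $k=2$, $n=m\ge s\ge3$ and $w=1/n$, and let $\mathbf b_p$ denote the coordinate vectors. Let $\mathbf D_2$ be the invertible matrix with rows

$$
\frac{\mathbf b_p-\mathbf b_{p+1}}{\sqrt2}\quad(1\le p\le s-2),\qquad \mathbf b_1,\qquad \frac{\mathbf b_1+\mathbf b_p}{\sqrt2}\quad(s\le p\le m).
$$

Set $\mathbf D_1=\sqrt n\,\mathbf D_2^{-1}$ and $\boldsymbol\gamma=(T,\dots,T,\tau,0,\dots,0)$, with $s-1$ copies of $T$. Then (A1)–(A3) hold with $\kappa=1$, and $\ell=s-2$. Since $\gamma_1^{\min}\ge T/\sqrt2$, condition (H) holds for large $T$.

On $\mathcal E$, the final step minimizes $\frac12\|\boldsymbol\gamma+\mathbf z-\mathbf v\|_2^2+\eta\|\mathbf v\|_1$ subject to $v_1=\dots=v_{s-1}$. Since $|\tau+z_s|<3\tau<\eta$, it sets coordinate $s$ to zero. The deepest support is therefore missed with probability at least $1-1/m$.

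For large $T$, the first $s-1$ coordinates of the minimizer equal $T+\bar z-\eta$, where $\bar z$ is the mean of $z_1,\dots,z_{s-1}$. Each has error greater than $\eta-2\tau>\tau$, so the squared error exceeds $s\tau^2$, although $s-\ell=2$. Under (A1)–(A3), the factor $\max\{s-\ell,\ell\}$ thus cannot be replaced by $s-\ell$, an improvement conjectured in a footnote of [1].

## Appendix D. A Remark on Uniqueness

The separate uniqueness result [1, Theorem 5.1] also has a short proof, after two corrections to its statement. Let $\boldsymbol\Phi$ be a matrix of rows taken from the $\boldsymbol\Omega_i$. Consider the subspaces

$$
W=\{\mathbf v:\operatorname{supp}\mathbf v\subseteq\Lambda,\ \boldsymbol\Phi\mathbf v=\mathbf 0\},\qquad |\Lambda|\le s,\quad \operatorname{rank}\boldsymbol\Phi^\Lambda\ge r.
$$

First, the rank must be at least $r$, rather than at most $r$ as printed, to give the bound $\dim W\le s-r$ used in [1]. Second, general position must be taken in the form that the proof in [1] invokes. For any two such subspaces, with $U=\Lambda\cup\Lambda'$, it requires $\mathbf D$ to be injective on $W+W'$ whenever $\dim(W+W')\le\operatorname{rank}\mathbf D^U$.

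Let $\operatorname{spark}\mathbf D$ be the least number of dependent columns of $\mathbf D$. If $s\le(\operatorname{spark}\mathbf D-1)/2+r$, then

$$
\dim(W+W')\le\min\{|U|,\,2(s-r)\}\le\min\{|U|,\,\operatorname{spark}\mathbf D-1\}\le\operatorname{rank}\mathbf D^U .
$$

Hence a signal has at most one representation in the union of these subspaces.

The printed definition of general position involves one $\boldsymbol\Phi$ at a time, and it does not suffice. Take

$$
\mathbf D=\begin{pmatrix}1&-1&0\\0&1&-1\end{pmatrix},\qquad \mathbf D_2=\begin{pmatrix}2&-1&1\\1&1&1\\0&1&0\end{pmatrix},\qquad \mathbf D_1=\mathbf D\mathbf D_2^{-1}.
$$

The spark is $3$. No row of $\mathbf D_2$ annihilates $(1,1,1)$, which spans $\ker\mathbf D$, so the printed definition holds. Yet $(1,2,0)$ and $(0,1,-1)$ represent the same signal, and both have $s=2$ and $r=1$.

## References

[1] A. Aberdam, J. Sulam, and M. Elad, *Multi-layer sparse coding: the holistic way*, arXiv:1804.09788, 2018.

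[2] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist., 37 (2009), pp. 1705–1732.

[3] G. M. James, C. Paulson, and P. Rusmevichientong, *Penalized and constrained regression*, manuscript, 2013. Cited as quoted in [1].

[4] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, *Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion*, Ann. Statist., 39 (2011), pp. 2302–2329.

[5] N. Meinshausen and B. Yu, *Lasso-type recovery of sparse representations for high-dimensional data*, Ann. Statist., 37 (2009), pp. 246–270.

[6] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, *A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers*, Statist. Sci., 27 (2012), pp. 538–557.

[7] V. Papyan, Y. Romano, and M. Elad, *Convolutional neural networks analyzed via convolutional sparse coding*, J. Mach. Learn. Res., 18 (2017).

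[8] T. Peleg and M. Elad, *Performance guarantees of the thresholding algorithm for the cosparse analysis model*, IEEE Trans. Inform. Theory, 59 (2013), pp. 1832–1845.

[9] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[10] J. Sulam, A. Aberdam, A. Beck, and M. Elad, *On multi-layer basis pursuit, efficient algorithms and convolutional neural networks*, arXiv:1806.00701, 2018.

[11] J. Sulam, V. Papyan, Y. Romano, and M. Elad, *Multi-layer convolutional sparse modeling: pursuit and dictionary learning*, arXiv:1708.08705, 2017.
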